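\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ord}{\operatorname{ord}}
\begin{document}
\title{A square-root recursion for the exact $p$-values of scan statistics and its conditional optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ events be distributed multinomially over a set of districts, and consider Kulldorff's scan statistic for a family of windows that includes every single district. Kuriki, Takahashi and Hara evaluate its exact $p$-value by a recursion on a clique tree. If the largest clique has size $\omega$, their number of summations has degree at least $\omega-1$ in $N$. We show that $N^{\omega/2+1}$ bit operations suffice, up to a polynomial in the input length. Our main result is that this exponent is optimal for every $\omega\ge12$, unless Max-3-SAT has a randomized algorithm exponentially faster than exhaustive search. This holds with a fixed critical value and windows of at most five districts. The proof decodes a single probability at about $\sqrt N$ different primes. For single districts and adjacent pairs on a planar map, we show that the exponent is at least $(\omega-1)/2$ when $\omega\ge4$, under the analogous hypothesis for satisfiability of branching programs. The lower bounds concern exact rational values, with the number of districts growing polylogarithmically in $N$.
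\end{abstract}

\section{Introduction}

Let $V=\{1,\ldots,n\}$ be a set of districts with positive weights $\lambda_i$, and let
\[
 X_V\sim\mathrm{Mult}(N;\lambda_V/\Lambda),\qquad \Lambda={\sum}_{i\in V}\lambda_i .
\]
We write $\mu_i=N\lambda_i/\Lambda$ for the means, and $x(Z)=\sum_{i\in Z}x_i$ for any vector $x$. The statistic of Kulldorff (1997) for a window $Z\subset V$ is $\Phi(X(Z),\mu(Z))$, where
\begin{equation}\label{Phi}
 \Phi(s,\mu)=s\log\frac s\mu+(N-s)\log\frac{N-s}{N-\mu}
 =\int_\mu^s\frac{N(s-y)}{y(N-y)}\,dy
\end{equation}
for $s>\mu$, and $\Phi(s,\mu)=0$ otherwise. For a family $\mathcal Z$ of windows and a critical value $c\ge0$, the multiplicity-adjusted $p$-value is $1-F$, where
\begin{equation}\label{F}
 F=P\Bigl(\max_{Z\in\mathcal Z}\Phi(X(Z),\mu(Z))\le c\Bigr).
\end{equation}

Kuriki, Takahashi and Hara (2015) compute $F$ by recursive summation along a \textit{clique tree}. This is a tree whose nodes are subsets of $V$, called cliques, such that every window lies in a clique and the cliques containing any given district form a subtree. The size $\omega$ of the largest clique is the \textit{clique size}. Their Theorem 2.2 counts $O(N^{\deg})$ summations, where $\deg\ge\omega-1$. This exponent limits the method. With 44 districts, $N=147$ and windows of size at most two, they report more than $10^{14}$ summations.

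This paper asks how far the exponent can be lowered while the dependence on the number of districts stays polynomial. We assume throughout that $\mathcal Z$ contains all singletons, as it does in each of their examples.

\begin{definition}
An instance consists of $\mathcal Z$, a clique tree, $N$, and the rational numbers $\lambda_i$ and $e^c$. Let $L$ be its length in binary. An algorithm has exponent $\alpha$ on a class of instances if it returns $F$ as a fraction in $L^{O(1)}N^\alpha$ bit operations. The implied constants may depend on the class.
\end{definition}

Algorithms may be randomized with bounded error, which can be made negligible by repetition. Our lower bounds are reductions from two satisfiability problems on $\nu$ Boolean variables. They give numerical bounds under the following hypotheses.
\begin{itemize}
\item[(M$_k$)] For every $\varepsilon>0$, Max-$k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. The input is any set of clauses with at most $k$ literals each, and the output is the largest number that can be satisfied together.
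\item[(B)] For every $\varepsilon>0$ there is a $C$ such that satisfiability of branching programs of size $\nu^C$ cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.
\end{itemize}
Hypothesis (M$_3$) is the Max-3-SAT hypothesis (see Lincoln, Vassilevska Williams and Williams, 2018), and (M$_k$) becomes weaker as $k$ grows. Hypothesis (B), in the style of Abboud et al.\ (2016), follows from the same statement for CNF formulas of polynomial size. Neither is restricted to sparse formulas, for which subexponential-time computations have recently been reported (e.g., Goenka and Jhanwar, 2026).

Our results on the best exponent for clique size at most $\omega$ are as follows. The main one is the second line, which matches the first.
\begin{center}\small
\begin{tabular}{llll}
\hline
windows & clique size & assumption & exponent\\
\hline
any size & any & none & $\le\omega/2+1$\\
size $\le5$ & $\omega\ge k+9$ & (M$_k$) & $\ge\omega/2+1$\\
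size $\le5$ & $\omega\ge11$ & (B) & $\ge(\omega+1)/2$\\
vertices and edges of a planar graph & $\omega\ge4$ & (B) & $\ge(\omega-1)/2$\\
\hline
\end{tabular}
\end{center}

In the area of exact multinomial tests, Resin (2023) used the fact that acceptance regions have diameter $O(\sqrt N)$. Our upper bound combines this idea with the clique recursion and with the classical removal of the conditioning on $N$ (cf.\ Levin, 1981). Abraham (2026) improved Resin's exponent and proved a lower bound under the $k$-SUM hypothesis. That bound is for separable statistics with freely chosen, nonconvex terms. In our problem the statistic is prescribed.

In complexity theory, Fomin et al.\ (2016) gave conditional lower bounds for integer programs of bounded path-width, tight up to a factor $1-\varepsilon$ in the exponent. The closest work is that of Bringmann and Slusallek (2021) on weighted subgraph detection. They showed that the cost of a clique and the cost of one global sum must be multiplied. We borrow their layout of one central clique surrounded by small tests. Like them and Abboud et al.\ (2022), we use the construction of Behrend (1946) for the global sum.

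These ideas account for at most $\omega+1$ of the $\omega+2$ factors $\sqrt N$ in the upper bound. The last factor is the length of the integers being added. We show that it too is needed, by making the prime at which the answer is examined act as an additional variable. Divisibility of factorials was used in a counting reduction by Brightwell and Winkler (1991), with a separate instance for each prime. Here the same instances serve all primes.

Section 2 gives the algorithm. Section 3 shows that Kulldorff's statistic can express systems of linear constraints, and Section 4 proves the main lower bound. Section 5 treats planar maps, and Section 6 collects some remarks.

\section{Recursive computation on deficits}

Since $\Phi$ is nondecreasing in $s$, the event in (\ref{F}) is that $X(Z)\le t_Z$ for all $Z\in\mathcal Z$, where
\[
 t_Z=\max\{s\in\{0,\ldots,N\}\mid\Phi(s,\mu(Z))\le c\}.
\]
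We call $t_Z$ the \textit{threshold} of $Z$. It is nondecreasing in $\mu(Z)$. Write $t_i=t_{\{i\}}$. On the event in (\ref{F}), the \textit{deficits} $y_i=t_i-X_i$ are nonnegative and have the fixed sum $K=\sum_i t_i-N$. If $K<0$ then $F=0$, so we suppose that $K\ge0$.

\begin{proposition}\label{prop:K}
$K\le\sqrt{2cnN}+2cn$.
\end{proposition}
\begin{proof}
By (\ref{Phi}), $\Phi(s,\mu)\ge(s-\mu)^2/(2s)$ for $s>\mu$. Hence $t_i-\mu_i\le\sqrt{2ct_i}$. Summing over $i$ and applying the Cauchy--Schwarz inequality gives $K^2\le2cn(N+K)$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
For each fixed $\omega$, there is a deterministic algorithm with exponent $\omega/2+1$ on the instances of clique size at most $\omega$.
\end{theorem}
\begin{proof}
Scale the weights to be integers. The numbers $e^{\Phi(s,\mu(Z))}$ are rational with $NL^{O(1)}$ bits, so bisection finds all thresholds in time $NL^{O(1)}$.

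For $0\le y\le K$ put $\psi_i(y)=t_i(t_i-1)\cdots(t_i-y+1)\lambda_i^{K-y}$. This vanishes for $y>t_i$. Let $\chi_Z$ be the indicator of $\sum_{i\in Z}(t_i-y_i)\le t_Z$. Then
\begin{equation}\label{coef}
 F=\frac{N!}{\Lambda^N}\prod_{i\in V}\frac{\lambda_i^{t_i-K}}{t_i!}\;
 [\zeta^K]\sum_{y\in\{0,\ldots,K\}^V}\prod_{i\in V}\psi_i(y_i)\zeta^{y_i}\prod_{Z\in\mathcal Z}\chi_Z ,
\end{equation}
where $[\zeta^K]$ extracts a coefficient.

Root the clique tree. For a clique $B$, let $C_B$ be its intersection with its parent, empty at the root. Assign each window to one clique containing it, and let $\chi_B$ be the product of the indicators assigned to $B$. Working modulo $\zeta^{K+1}$, compute from the leaves upward
\[
 \xi_B(y_{C_B})=\sum_{y_{B\setminus C_B}}\chi_B\prod_{i\in B\setminus C_B}\psi_i(y_i)\zeta^{y_i}
 \prod_{B'\text{ child of }B}\xi_{B'}(y_{C_{B'}}).
\]
Each $y_i$ is summed at the highest clique containing $i$, and all factors involving $y_i$ occur in the subtree of that clique. The value at the root is therefore the sum in (\ref{coef}).

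There are $L^{O(1)}(K+1)^\omega$ operations on polynomials. Each polynomial has $K+1$ coefficients of $L^{O(1)}(K+1)$ bits. With fast multiplication the total time is $L^{O(1)}\{(K+1)^{\omega+2}+N\}$. Since $c,n\le L$, Proposition \ref{prop:K} completes the proof.
\end{proof}

The gain appears when $N$ is large compared with $cn$. In the nine-district example of Kuriki et al.\ (2015), where $c\approx5.167$, we have $K=53$ for $N=28$, but $K\le603$ for $N=2800$.

\section{Expressing linear constraints by scan windows}

The thresholds cannot be prescribed freely, because they are determined by the means and one common critical value. In this section we show how to control them. Asymptotic notation refers to an integer $a\to\infty$, and we assume $5\le c\le\log a$.

\subsection{The threshold as a function of the mean}

\begin{lemma}\label{lem:gamma}
There is a function $\gamma$, depending on $N$ and $c$, with the following properties, uniformly for $a/2\le t\le0.9N$.

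(i) $\gamma(t)=(1+o(1))\sqrt{2ct(1-t/N)}$.

(ii) $\gamma'(t)=o(1)$.

(iii) If $t$ is an integer and $|\mu(Z)-(t-\gamma(t))|\le1/3$, then $t_Z=t$.

\noindent Moreover, $t_Z=1$ whenever $e^{-c}\le\mu(Z)\le6e^{-c}$.
\end{lemma}
\begin{proof}
For $a/3\le s\le0.95N$, let $m(s)<s$ be the solution of $\Phi(s,m)=c$. Suppose that $s-\mu=\theta\sqrt{2cs(1-s/N)}$ with $0<\theta\le2$. Then $N/(y(N-y))$ is constant on $[\mu,s]$ up to a factor $1+o(1)$, and (\ref{Phi}) gives $\Phi(s,\mu)=(1+o(1))\theta^2c$. Thus $\mu=m(s)$ corresponds to $\theta=1+o(1)$. Implicit differentiation gives
\[
 m'(s)=\int_m^s\frac{N\,dy}{y(N-y)}\Big/\frac{N(s-m)}{m(N-m)}=1+o(1).
\]
Put $\gamma(t)=t-m(t+1/2)$. Then (i) and (ii) hold. The condition in (iii) implies $m(t)<\mu(Z)<m(t+1)$, so $t_Z=t$.

For $\mu\in[e^{-c},6e^{-c}]$ we have $\Phi(1,\mu)\le\log(1/\mu)\le c$, and $\Phi(2,\mu)\ge2\log(2/\mu)-2\ge2c-2\log3-2>c$.
\end{proof}

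We use (ii) as follows. If a sequence changes sign and has steps $o(1)$, then one of its terms is $o(1)$. A term of absolute value at most $1/100$ can then be found by scanning the sequence, evaluating $\gamma$ by bisection.

\subsection{Balanced systems}

A \textit{balanced system} has integer variables $z_i$, $i\in U$, and constraints of the form $z(I)=b$ or $z(I)\le b$, with $1\le|I|\le3$ and $b$ an integer. In addition it has the \textit{balance equation} $z(U)=0$. Its size $h$ is the number of variables and constraints. A clique tree for the system must cover the sets $I$, but need not cover $U$.

\begin{proposition}\label{prop:real}
Let a balanced system be given with a clique tree of clique size at most $\omega$, where $\omega\ge5$. Suppose that all right-hand sides and all coordinates of solutions are bounded in absolute value by an integer $D=o(\sqrt a)$. Let integer offsets $a_i\in[a,2a]$ be given, and put
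\[
 \sigma=\sqrt{2ca}/8,\qquad\eta=e^{-c}/(100h),\qquad N=ah^2\lceil\log a\rceil .
\]
For any rational $\lambda_i$ with $|\lambda_i-(a_i-\sigma)|\le\eta$, the sum
\begin{equation}\label{S}
 S=\sum_{z\text{ solution}}\ \prod_{i\in U}\frac{\lambda_i^{a_i+z_i}}{(a_i+z_i)!}
\end{equation}
can be computed from $O(h^2)$ values of $F$. The instances used have total count $N$, critical value $c$, $O(h)$ districts, windows of size at most five, and clique size at most $\omega$. Their lengths are polynomial in the length of the data, and the remaining work is $N$ times such a polynomial.
\end{proposition}

\begin{proof}
We construct districts with nominal means $\bar\mu_i$, together with conditions of the form $x(Z)=t$ or $x(Z)\le t$. Every condition will be \textit{tuned}, meaning that $|\bar\mu(Z)-(t-\gamma(t))|\le1/100$.

\medskip\noindent\textit{Step 1: Variables and constraints.}
Each $i\in U$ is a district with $\bar\mu_i=a_i-\sigma$, and we write its count as $x_i=a_i+z_i$. For a constraint with data $(I,b)$, put $A=\sum_{i\in I}a_i+b$ and
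\[
 \Delta(s)=\gamma(s+A)-\gamma(s)-|I|\sigma-b .
\]
In units of $\sqrt{2ca}$, Lemma \ref{lem:gamma} gives
\[
 \Delta(a)\ge\sqrt2-1-\tfrac38-o(1)>0,\qquad
 \Delta(1000a)\le\sqrt{1006}-\sqrt{1000}-\tfrac18+o(1)<0 .
\]
Choose an integer $s\in[a,1000a]$ with $|\Delta(s)|\le1/100$. Add a new district $d$ with $\bar\mu_d=s-\gamma(s)$, and impose
\[
 x_d=s,\qquad x(I)+x_d=A+s ,
\]
with $\le$ in the second condition if the constraint is an inequality. Both conditions are tuned, and together they express the constraint.

For each equality condition, including the four in Step 2, we also add two \textit{small} districts of nominal mean $2e^{-c}$. Let $E$ be the number of equality conditions.

\medskip\noindent\textit{Step 2: The total count.}
Let $A_0$ be the sum of $E$, all the $a_i$, and all the integers $s$ chosen in Step 1. Let $\bar A_0$ be the sum of the nominal means assigned so far. Then $A_0=O(ha)=o(N)$ and $A_0-\bar A_0=O(h\sqrt{ca})=o(\sqrt{cN})$.

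For an integer $s\in[N/8,3N/8]$, let $s_1$ and $s_2$ be the floor and the ceiling of $(N-A_0-2s)/2$. Add four districts $d_1,d_2,g_1,g_2$ with
\[
 \bar\mu_{d_j}=s-\gamma(s),\qquad \bar\mu_{g_j}=s_j-\gamma(2s+s_j)+2\gamma(s),
\]
and impose the tuned conditions
\[
 x_{d_j}=s,\qquad x_{d_1}+x_{d_2}+x_{g_j}=2s+s_j\qquad(j=1,2).
\]
With $\theta=s/N$, the sum of all nominal means minus $N$ equals
\[
 \bar A_0-A_0+2\gamma(s)-\sum_{j=1}^2\gamma(2s+s_j)
 =2\sqrt{2cN}\Bigl(\sqrt{\theta(1-\theta)}-\sqrt{\tfrac14-\theta^2}+o(1)\Bigr).
\]
This is negative at $\theta=1/8$ and positive at $\theta=3/8$, and its steps are $o(1)$. Choose $s$ so that its absolute value is at most $1/100$. Note that $\bar\mu_{g_j}>s_j+1$, because $2\sqrt{\theta(1-\theta)}\ge\sqrt7/4>1/2$.

\medskip\noindent\textit{Step 3: Windows.}
An inequality condition on $Z$ contributes the window $Z$. An equality condition on $Z$, with small districts $j$ and $j'$, contributes $Z\cup\{j\}$ and $\{j,j'\}$. We add all singletons. The clique tree is extended by attaching the sets $I\cup\{d\}$ and $\{d_1,d_2,g_1,g_2\}$, then the sets $Z\cup\{j\}$, and then the sets $\{j,j'\}$. All of these have size at most five.

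There are at most $5h+12$ districts. Give them any weights within $\eta$ of their nominal means. Then $|\Lambda-N|\le1/50$, and the true mean of every window is within $3/100$ of its nominal mean. By Lemma \ref{lem:gamma}, the window of a condition with right-hand side $t$ has threshold $t$. The windows $\{j\}$, $\{j'\}$ and $\{j,j'\}$ have means in $[e^{-c},6e^{-c}]$, and hence threshold one.

The other singleton windows accept the counts that come from a solution. Indeed, the districts $d,d_1,d_2$ are at their thresholds, and $g_1,g_2$ are below their means. For $i\in U$ we have $x_i-\mu_i\le\sigma+D+1<\gamma(x_i)$, so $x_i\le t_i$.

\medskip\noindent\textit{Step 4: Interpolation.}
Give every small district $j$ the weight $y$ and every $j'$ the weight $y'$, and fix the other weights. For $y,y'$ within $\eta$ of $2e^{-c}$, consider
\[
 \frac{\Lambda^NF}{N!}=\sum_{x\text{ accepted}}\ \prod_i\frac{\lambda_i^{x_i}}{x_i!}.
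\]
The only thresholds that can vary with $(y,y')$ are those of the singletons in $U\cup\{g_1,g_2\}$. Each is a monotone function of $y+y'$, and changes at most once because its mean moves by less than $1/10$. Cut the allowed interval into $h+3$ equal parts. For at least one part, no threshold changes while $y$ and $y'$ both range over its interior. Place a grid of $(E+1)\times(E+1)$ rational points $(y,y')$ inside each part, compute the thresholds as in Theorem \ref{thm:upper}, and select a grid on which they are constant.

On this grid the displayed sum is a polynomial in $(y,y')$ of total degree at most $E$, and we recover it by interpolation. Its homogeneous part of degree $E$ collects the outcomes with $x_j+x_{j'}=1$ for every pair. Evaluate this part at $(y,y')=(-1,1)$. Each equality condition then contributes the factor
\[
 \mathbf 1\{x(Z)\le t\}-\mathbf 1\{x(Z)\le t-1\}=\mathbf 1\{x(Z)=t\}.
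\]
So exactly the counts satisfying all conditions remain. For them, the requirement that the total be $N$ is the balance equation. The result is $S$ times the known factors $\lambda_i^{x_i}/x_i!$ of the districts $d$, $d_j$ and $g_j$.
\end{proof}

\section{Optimality of the exponent}

\subsection{Networks with two global words}

A \textit{word} is an integer in $[0,2^\ell)$, identified with its $\ell$ bits. A \textit{test} on some words consists of a list of clauses in their bits and a number $b$. It is passed if exactly $b$ of the clauses are violated. In particular, a CNF formula is a test with $b=0$.

\begin{definition}
A network of clique size $\omega$ and arity $k$ consists of local words, a clique tree on them with clique size at most $\omega$, two global words $u$ and $v$, and a list of tests. Each test may involve $u$, $v$, and at most $k$ local words from a common clique. A solution is a choice of all words that passes every test.
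\end{definition}

The global words are not counted in the clique size, although every test can read them. The next theorem says that a scan probability nevertheless handles them.

\begin{theorem}\label{thm:net}
Fix $k$, $\omega\ge k+9$, and $c\ge5$ with $e^c$ rational. Suppose that an algorithm has exponent $\alpha$ on the instances with critical value $c$, windows of size at most five, and clique size at most $\omega$. Then solvability of networks of clique size $\omega$, arity $k$ and size $\ell^{O(1)}$ can be decided in randomized time $2^{\max(2\alpha,3)\ell+o(\ell)}$.
\end{theorem}

In the proof, every test receives its own copies of $u$ and $v$. The balance equation forces the copies of $u$ to agree. Nothing in the instance forces the copies of $v$ to agree. Instead, agreement is detected in the denominator of (\ref{S}) by the following lemma, in which $\langle\cdot\rangle$ is the fractional part.

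\begin{lemma}\label{lem:sep}
Let $Q=2^{\ell+3}$ and $\mathcal A=\{a\}\cup\{a+2^j\mid0\le j\le2\ell+5\}$. Let $q\ne q'$ be integers in $[Q,9Q/8)$, and put $x_A=q'\lfloor A/q'\rfloor$. Then $\langle x_A/q\rangle\ge1/8$ for some $A\in\mathcal A$.
\end{lemma}
\begin{proof}
The number $\delta=|1/q-1/q'|$ lies in $[1/(2Q^2),1/(8Q)]$. Hence $1/4\le2^j\delta<1/2$ for some $j$ in the stated range. The difference $x=x_{a+2^j}-x_a$ is within $q'$ of $2^j$, and $q'\delta=|q-q'|/q\le1/8$. Thus $1/8\le x\delta\le5/8$.

Since $q'$ divides $x$, we have $x/q\equiv\pm x\delta\pmod1$. So $x/q$ is at distance at least $1/8$ from the integers, and the fractional parts of $x_a/q$ and $x_{a+2^j}/q$ cannot both be less than $1/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}

Let $\ell$ be large, and put $D=2^{\lceil\ell+\ell^{2/3}\rceil}$ and $a=\ell D^2$. Number the tests $\tau=0,\ldots,T$. By adding trivial tests, we may suppose that every local word occurs in one.

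\subsubsection*{Step 1: Computing with linear constraints}

For the moment we allow coefficients $\pm1$, still with at most three variables in a constraint. A \textit{program with $p$ registers} creates variables one at a time. It may impose constraints on the new variable and the variables currently held in the registers. It then stores the new variable in a register, discarding the previous content. The sets formed by the register contents and the new variable make a path of cliques of size at most $p+1$.

A program can do the following.

(a) It can \textit{guess a bit}, by creating $\beta$ with $0\le\beta\le1$.

(b) It can copy, add and subtract variables, and add constants. It doubles a variable by copying and adding.

(c) It can form $z=\beta z'$ when $\beta\in\{0,1\}$ and $0\le z'\le2^j$. It computes $g=2^j\beta$ by doubling in two scratch registers, and imposes
\[
 z\ge0,\qquad z\le z',\qquad z\le g,\qquad z'+g-z\le2^j .
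\]

(d) It can guess a word, by starting from $H=0$ and repeating $H\leftarrow2H+\beta$ with $\ell$ guessed bits. It \textit{reads} a given word by also requiring the result to equal that word. The guessed bits are then forced, and they are available one after another.

(e) It can evaluate a sum of terms, each a power of two times a product of literals in the bits of stored words. For each literal it reads the word again and updates the product by (b) and (c). Six work registers suffice: the sum, the product, $H$, $\beta$, and two for scratch. The number of violated clauses in a test is a sum of this kind.

(f) It can compute $r=A\bmod q'$ for a constant $A$ and a variable $q'\in[Q,2Q]$. It starts from $r=0$. For each binary digit $\epsilon$ of $A$, from the top, it guesses $\beta$, sets $r\leftarrow2r+\epsilon-\beta q'$, and requires $0\le r\le q'-1$. Again six work registers suffice: $q'$, $r$, $\beta$, $\beta q'$, and two for scratch.

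In each case, all the variables created are determined by the guessed bits and the stored words.

\subsubsection*{Step 2: The balanced system}

Let $G=2^{\lceil\sqrt\ell\rceil}$, and let $\hat G$ be the least power of two that is at least $(T+1)G$. For a word $u$, let $\mathbf u=(u^{(j)})_{j\ge0}$ be its vector of digits in base $G$, and put $\kappa(u)=\sum_ju^{(j)}\hat G^j$. Then $\kappa(u)\le2^{\ell+O(\sqrt\ell\log\ell)}$ and $\|\mathbf u\|^2\le\ell G^2$. Both quantities can be evaluated by (e). Fix an integer $\rho\in[0,\ell G^2]$, and a power of two $R$ to be chosen below.

Each local word is a variable. For each test $\tau$ we write a program that holds the local words of the test throughout, and does the following. Some of its variables are designated as \textit{counted}.
\begin{enumerate}
\item It reads its local words, guesses words $u_\tau$ and $v_\tau$, and requires that the test be passed with these in place of $u$ and $v$.
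\item It requires $\|\mathbf u_\tau\|^2=\rho$. It creates a counted variable equal to $\kappa(u_\tau)$ if $\tau\ge1$, and to $-T\kappa(u_0)$ if $\tau=0$.
\item It sets $q_\tau=Q+v_\tau$. For each $A\in\mathcal A$, it computes $r=A\bmod q_\tau$ and creates a counted variable equal to $Rr$. It also creates $R$ counted variables $z$, called \textit{markers}, each with the single constraint $z+r=0$. These markers have offset $A$.
\end{enumerate}
The program has $k+2+6$ registers, so its cliques have size at most $k+9\le\omega$. We attach its path to a clique of the network containing its local words.

Next we remove the minus signs. Each occurrence of $-z$ in a constraint is replaced by a new variable $z^-$, with the constraint $z+z^-=0$. After that, each variable $z$ that is not counted receives a new partner $z^*$, with $z+z^*=0$. These changes need only additional cliques of size at most six. All variables other than the markers have offset $a$.

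The number $h_0$ of variables other than markers is at most $\ell^C$, for a constant $C$ that does not depend on $R$ as long as $R\le2^\ell$. Let $R$ be the least power of two exceeding $24\ell^C$. Then $R>24h_0$, the size $h$ is polynomial in $\ell$, and all right-hand sides and solutions are bounded by $D$. A solution is determined by its guessed bits.

In the balance equation, the uncounted variables cancel against their partners, and the markers cancel against the variables $Rr$. What remains is
\[
 \sum_{\tau=1}^T\kappa(u_\tau)=T\kappa(u_0).
\]
There are no carries in base $\hat G$, so $\sum_{\tau\ge1}\mathbf u_\tau=T\mathbf u_0$. Following Behrend, we obtain
\[
 \sum_{\tau=1}^T\|\mathbf u_\tau-\mathbf u_0\|^2=T\rho-2T\rho+T\rho=0 .
\]
Thus all $u_\tau$ are equal.

Call a solution of the system \textit{$q$-coherent} if $q_\tau=q$ for every $\tau$. We have shown that a $q$-coherent solution exists if and only if the network has a solution with $\|\mathbf u\|^2=\rho$ and $v=q-Q$.

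\subsubsection*{Step 3: Detecting coherence at a prime}

Let $q\in[Q,9Q/8)$ be a prime, and let $\ord_q$ denote the exponent of $q$ in a rational number, with $\ord_q0=\infty$. For a solution $z$, put $x_i=a_i+z_i$ and $J_q(z)=\ord_q\prod_ix_i!$.

Since $x_i<q^3$, Legendre's formula gives $\ord_qx_i!=\lfloor x_i/q\rfloor+\lfloor x_i/q^2\rfloor$. The balance equation gives $\sum_ix_i=\sum_ia_i$. Therefore $J_q(z)=J_q^0+\sum_i\epsilon_i$, where
\[
 J_q^0=\sum_i\Bigl(\frac{a_i}q+\Bigl\lfloor\frac{a_i}{q^2}\Bigr\rfloor\Bigr),\qquad
 \epsilon_i=-\Bigl\langle\frac{x_i}q\Bigr\rangle+\Bigl\lfloor\frac{x_i}{q^2}\Bigr\rfloor-\Bigl\lfloor\frac{a_i}{q^2}\Bigr\rfloor .
\]
The number $J_q^0$ does not depend on $z$. Since $|z_i|\le D<q^2$, we always have $-2\le\epsilon_i\le1$.

A marker of test $\tau$ has $x_i=q_\tau\lfloor a_i/q_\tau\rfloor\le a_i$. Hence $\epsilon_i\le-\langle x_i/q\rangle\le0$, and $\epsilon_i=0$ if $q_\tau=q$. If $q_\tau\ne q$, Lemma \ref{lem:sep} provides $R$ markers with $\epsilon_i\le-1/8$. Consequently,
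\begin{equation}\label{gap}
 \begin{aligned}
 J_q(z)&\ge J_q^0-2h_0&&\text{if $z$ is $q$-coherent},\\
 J_q(z)&\le J_q^0+h_0-R/8<J_q^0-2h_0&&\text{otherwise}.
 \end{aligned}
\end{equation}

\subsubsection*{Step 4: The decision procedure}

Choose $p=O(\ell)$ with $2^p\eta\ge2Q$. Put $\lambda_i=n_i/2^p$, where the $n_i$ are independent, and each is uniform on $2Q$ consecutive integers for which $|\lambda_i-(a_i-\sigma)|\le\eta$. Compute $S$ by Proposition \ref{prop:real}. Accept if
\begin{equation}\label{accept}
 \ord_qS\le2h_0-J_q^0\qquad\text{for some prime }q\in[Q,9Q/8).
\end{equation}

The term of $z$ in (\ref{S}) has order at least $-J_q(z)$. So (\ref{accept}) implies $J_q(z)\ge J_q^0-2h_0$ for some $z$. By (\ref{gap}) this $z$ is $q$-coherent, and the network is solvable.

Conversely, suppose that a $q$-coherent solution exists for a prime $q$. Then $J^*=\max_zJ_q(z)\ge J_q^0-2h_0$. Each $\lambda_i$ takes any given value modulo $q$ with probability at most $1/Q$. Hence all are nonzero modulo $q$, except with probability $h/Q$. In that case
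\[
 q^{J^*}S\prod_i\lambda_i^{-a_i}\equiv\sum_{z:\,J_q(z)=J^*}c_z\prod_i\lambda_i^{z_i}\pmod q,
\]
where the $c_z$ are nonzero and do not depend on $\lambda$.

Fix nonzero residues for the weights of all variables other than the guessed bits. The right-hand side is then a multilinear polynomial in the remaining weights. It is not the zero polynomial, because distinct solutions have distinct guessed bits. By induction on the number of variables, it vanishes with probability at most $h/Q$. Thus $\ord_qS=-J^*$, and we accept, with probability at least $1-2h/Q$.

It remains to arrange that $Q+v$ is prime. Before building the system, complement a uniformly random subset of the bits of $v$ in all tests. For a fixed solution of the network, $Q+v$ becomes uniform on the integers in $[Q,9Q/8)$. By the prime number theorem, it is prime with probability $\Omega(1/\ell)$. We repeat this $O(\ell)$ times, and try every $\rho$ each time.

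Altogether we compute $2^{o(\ell)}$ values of $F$, with $L=\ell^{O(1)}$ and $N=2^{2\ell+o(\ell)}$. Checking (\ref{accept}) takes time $QN\ell^{O(1)}=2^{3\ell+o(\ell)}$. This proves the theorem. \qed

\subsection{Consequences}

A \textit{branching program} is an acyclic directed graph with a start node. Each sink is accepting or rejecting. Every other node reads one input bit and has one outgoing edge for each value. The program is satisfiable if some input leads to an accepting sink. The next lemma uses the usual grid layout for lower bounds in terms of treewidth (cf.\ Lokshtanov, Marx and Saurabh, 2018).

\begin{lemma}\label{lem:grid}
Fix $w\ge2$ and $g\in\{0,2\}$, and let $w+g$ divide $\nu$. A branching program of size $\nu^{O(1)}$ can be converted in polynomial time into a network of clique size $w+1$ and arity two, with $\ell=\nu/(w+g)+O(\log\nu)$, that is solvable exactly when the program is satisfiable. The local words form a grid with $w$ rows, and the tests are CNF formulas attached to its edges. If $g=0$, the global words are omitted, and the solutions correspond bijectively to the accepted inputs.
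\end{lemma}
\begin{proof}
Split the input into $w+g$ equal groups, and put $g$ of them in the global words. Take as many columns as the program has nodes. A word in row $i$ holds a copy of group $i$ and the name of a node. Horizontal tests require the copies to agree.

Traverse the grid column by column, alternately downward and upward. The node held by each word is obtained from the preceding one, initially the start node, by the following rule. If the preceding node reads a bit of the current row or of a global word, make one step of the program. Otherwise stay at the same node. This rule is a CNF formula of polynomial size. Each column makes at least one step until a sink is reached, and we require the last node to be accepting.

Finally, list the words column by column from top to bottom. The sets of $w+1$ consecutive words form a clique tree.
\end{proof}

\begin{theorem}\label{thm:main}
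Fix $c\ge5$ with $e^c$ rational. Suppose that an algorithm has exponent $\alpha$ on the instances with critical value $c$, windows of size at most five, and clique size at most $\omega$. Put $\alpha'=\max(2\alpha,3)$.

(i) If $\omega\ge k+9$, then Max-$k$-SAT can be solved in randomized time $2^{\alpha'\nu/(\omega+2)+o(\nu)}$. Hence (M$_k$) implies $\alpha\ge\omega/2+1$, and the exponent in Theorem \ref{thm:upper} is optimal.

(ii) If $\omega\ge11$, then satisfiability of branching programs of polynomial size can be decided in randomized time $2^{\alpha'\nu/(\omega+1)+o(\nu)}$. Hence (B) implies $\alpha\ge(\omega+1)/2$.
\end{theorem}
\begin{proof}
(i) Split the variables into $\omega+2$ words of length $\lceil\nu/(\omega+2)\rceil$. Two are global, and the other $\omega$ form a single clique. Assign each clause to a set of $k$ local words that contains its non-global variables. Prescribing the number of violated clauses for each of these $\binom\omega k$ sets gives a network. There are polynomially many prescriptions, and we apply Theorem \ref{thm:net} to each.

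(ii) Pad the input, and apply Theorem \ref{thm:net} to the network of Lemma \ref{lem:grid} with $w=\omega-1$ and $g=2$.
\end{proof}

\section{Adjacent pairs on a planar map}

The spatial data analysis of Kuriki et al.\ (2015) uses all single districts and all adjacent pairs. We show that, under (B), this restriction lowers the exponent by at most $3/2$.

\begin{theorem}\label{thm:planar}
Fix $\omega\ge4$, and $c\ge5$ with $e^c$ rational. Suppose that an algorithm has exponent $\alpha$ on the instances with critical value $c$ and clique size at most $\omega$ whose windows are the vertices and edges of a planar graph. Then satisfiability of branching programs of polynomial size can be decided in randomized time $2^{2\max(\alpha,1)\nu/(\omega-1)+o(\nu)}$. Hence (B) implies $\alpha\ge(\omega-1)/2$.
\end{theorem}

\begin{proof}
Pad the input so that $\omega-1$ divides $\nu$. By Valiant and Vazirani (1986), imposing a random number, at most $O(\nu)$, of random parity equations on a nonempty subset of $\{0,1\}^\nu$ leaves exactly one element with probability $\Omega(1/\nu)$. A branching program can check these equations with $O(\nu^2)$ more nodes. It therefore suffices to find the parity of the number of solutions of the network in Lemma \ref{lem:grid}, with $w=\omega-1$ and $g=0$.

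All graphs below arise from the grid by doubling, subdividing or deleting edges, and by adding pendant edges. These operations preserve planarity, and they need only new cliques of size at most three.

\medskip\noindent\textit{Step 1: Difference constraints.}
We first allow constraints that restrict a variable or a difference to an interval, together with two-valued constraints $y-x\in\{b,b+M\}$, $M\ge1$. The latter are a known source of hardness (Dabrowski et al., 2024).

To extract bit $j$ of a word $x=x_\ell$, introduce $x_i\in[0,2^i)$ with $x_{i+1}-x_i\in\{0,2^i\}$, for $i=\ell-1,\ldots,j+1$. This forces $x_i=x\bmod2^i$. Introduce $y\in\{0,2^j\}$, by means of a pendant variable fixed at zero, and $\beta\in\{0,1\}$. The constraints
\[
 0\le x_{j+1}-y<2^j,\qquad0\le y-\beta<2^j
\]
force $\beta$ to be bit $j$. Its complement $\beta'\in\{0,1\}$ is given by $\beta'-\beta\in\{-1,1\}$.

For each clause, introduce $\delta\in\{0,1\}$. Require $\delta$ to be at most the complement of each literal, using a separate extraction for each. Then $\delta$ has one possible value if the clause holds, and two otherwise. So assignments that violate a clause contribute an even number of solutions.

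Now replace each two-valued constraint by a new variable $z$ with
\[
 b\le z-x\le b+M-1,\qquad0\le y-z\le1 .
\]
There is one such $z$ if $y-x\in\{b,b+M\}$, and there are zero or two otherwise. The parity is again unchanged. Finally, express each bound on a single variable through a pendant variable fixed at zero.

We obtain a planar system of polynomial size, with constraints $z_i=0$ and $z_i-z_j\le b$ only, whose number of solutions has the required parity. Its constants and solutions are bounded by $D=2^{\ell+2}$.

\medskip\noindent\textit{Step 2: The map.}
Let $a$ be the least power of two with $a\ge\ell D^2$. We construct $r$ \textit{main} districts, where $r\ge\ell$ is determined by the graph of the system, and set $N=r(2a-1)$. Write $f(t)=t-\gamma(t)$. Each edge gets an intended threshold, and some edges are declared \textit{tight}. We will count the accepted outcomes in which every tight edge attains its threshold.

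A variable $z_i$ becomes a main district with nominal mean $f(2a)/2$ and count $x_i=a+z_i$. To impose $z_i=0$, add two more main districts with the same mean, forming with $i$ a triangle of tight edges with threshold $2a$.

For a constraint $z_i-z_j\le b$, put $t^+=2a+s-|b|$ and $t^-=2a-s$. The quantity $f(t^+)+f(t^-)-2f(2a)$ is nonpositive at $s=0$. At $s=\lfloor a/10\rfloor$ it equals
\[
 \bigl(2\sqrt2-\sqrt{2.1}-\sqrt{1.9}+o(1)\bigr)\sqrt{2ca}>0 .
\]
Its steps are $o(1)$, so we can choose $s$ in between to make its absolute value at most $1/100$. Join $i$ to $j$ by a path through three new main districts, with thresholds
\[
 (t^{(1)},t^{(2)},t^{(3)},t^{(4)})=
 \begin{cases}(t^+,2a,t^-,2a)&(b\le0),\\(2a,t^+,2a,t^-)&(b>0).\end{cases}
\]
The last three edges are tight. When they attain their thresholds, the first edge says that $x_i-x_j\le t^{(1)}-t^{(2)}+t^{(3)}-t^{(4)}=b$. Choose the three new means so that the last three edges have nominal means $f(t^{(2)})$, $f(t^{(3)})$ and $f(t^{(4)})$. The first edge then has nominal mean $f(t^{(2)})-f(t^{(3)})+f(t^{(4)})$, which is within $1/100$ of $f(t^{(1)})$.

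Give each main district a pendant partner, joined by a tight edge with threshold $2a-1$ and nominal mean $f(2a-1)$. Attach one last pendant district $o$ with nominal mean $r\gamma(2a-1)$, so that the nominal means sum to $N$. Its edge is not tight, and we prescribe no threshold for it. When all tight edges attain their thresholds, $x_o=0$.

We check that the singleton windows accept the counts that come from a solution. Apart from $x_o$, these counts lie in $[0.89a,1.11a]$. Measure the excess of a count over its nominal mean in units of $\sqrt{2ca}$. For a variable district it is $\sqrt2/2+o(1)$. Across a tight edge with threshold $t$, the two excesses add up to $\gamma(t)/\sqrt{2ca}$. This is $\sqrt2+o(1)$, or within $0.04$ of $\sqrt2$ when $t=t^\pm$.

Every district other than $o$ is reached from a variable district along at most four tight edges, at most two of them with threshold $t^\pm$. Hence every excess is less than $0.8$, whereas $\gamma(x_i)>0.9\sqrt{2ca}$. So $x_i\le t_i$. The two windows containing $o$ then accept as well, since thresholds are monotone in the mean.

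\medskip\noindent\textit{Step 3: Selecting the tight outcomes.}
Put $H=r\log_2(2a)$, and let $d_i$ be the number of tight edges at district $i$. Let $p=Hn+\lceil\log_2(1000n)\rceil$. Choose integer weights with $\ord_2\lambda_i=H(n-d_i)$ such that $\lambda_i/2^p$ is within $1/(100n)$ of the nominal mean. By Lemma \ref{lem:gamma}, the edges have their intended thresholds.

The integer $\Lambda^NF$ is the sum of $N!\prod_i\lambda_i^{x_i}/x_i!$ over the accepted outcomes. Let $s_2$ denote the sum of binary digits. Since $\ord_2x!=x-s_2(x)$, the term of $x$ has $2$-adic order
\[
 J+\sum_is_2(x_i)+H\sum_{Z\text{ tight}}\bigl(t_Z-x(Z)\bigr),\qquad
 J=H\Bigl(nN-\sum_{Z\text{ tight}}t_Z\Bigr)-s_2(N).
\]
If some tight edge is below its threshold, this is at least $J+H+1$. Otherwise the counts of each main district and its partner add up to $2a-1$. Their binary digits are then complementary, so $\sum_is_2(x_i)=H$, and the order is exactly $J+H$.

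By Step 2, the outcomes of the second kind correspond bijectively to the solutions of the system. Therefore $\Lambda^NF/2^{J+H}$ is an integer with the required parity. Since $L=\ell^{O(1)}$ and $N=2^{2\ell+o(\ell)}$, the theorem follows.
\end{proof}

\section{Summary and additional remarks}

For families of windows that contain the single districts, the exact $p$-value can be computed with exponent $\omega/2+1$. Under (M$_3$), no algorithm does better for any $\omega\ge12$. The three costs in Theorem \ref{thm:upper} each have a counterpart in the reduction. The $N^{\omega/2}$ configurations of a clique carry the local words. The $N^{1/2}$ values of a partial total carry the word $u$. The $N^{1/2}$ digits of a table entry carry the word $v$.

We fixed $c$ for simplicity, but the proofs use only $5\le c\le\log a$. One may therefore take $e^c=2^\ell$. The Chernoff bound gives $1-F\le|\mathcal Z|e^{-c}$, so the lower bounds also hold on instances whose $p$-values tend to zero. This is the situation that motivated exact computation in the first place.

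The lower bounds have limitations. They use the exact fraction, and say nothing about a fixed number of significant digits, for which importance sampling is available (Naiman and Priebe, 2001). The hard instances have unequal weights and $(\log N)^{O(1)}$ districts, so they do not address one fixed map as $N\to\infty$. We have not determined the best exponent for $\omega<12$. For adjacent pairs on planar maps, the gap between $(\omega-1)/2$ and $\omega/2+1$ also remains open.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. (2022). SETH-based lower bounds for subset sum and bicriteria path. \textit{ACM Trans. Algorithms} 18(1), Article 6.
\item Abboud, A., Hansen, T. D., Vassilevska Williams, V. and Williams, R. (2016). Simulating branching programs with edit distance and friends. \textit{Proc. STOC 2016}.
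\item Abraham, L. (2026). Fast exact p-values for tests on counts. arXiv:2612.32871.
\item Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \textit{Proc. Natl. Acad. Sci. USA} 32, 331--332.
\item Brightwell, G. and Winkler, P. (1991). Counting linear extensions. \textit{Order} 8, 225--242.
\item Bringmann, K. and Slusallek, J. (2021). Current algorithms for detecting subgraphs of bounded treewidth are probably optimal. arXiv:2105.05062.
\item Dabrowski, K. K., Jonsson, P., Ordyniak, S. and Osipov, G. (2024). Algorithms and complexity of difference logic. arXiv:2402.03273.
\item Fomin, F. V., Panolan, F., Ramanujan, M. S. and Saurabh, S. (2016). On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342.
\item Goenka, V. and Jhanwar, M. P. (2026). Subexponential-time provers for sparse \#3SAT. arXiv:2611.41330.
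\item Kulldorff, M. (1997). A spatial scan statistic. \textit{Comm. Statist. Theory Methods} 26, 1481--1496.
\item Kuriki, S., Takahashi, K. and Hara, H. (2015). Recursive computation for evaluating the exact $p$-values of temporal and spatial scan statistics. arXiv:1511.00108.
\item Levin, B. (1981). A representation for multinomial cumulative distribution functions. \textit{Ann. Statist.} 9, 1123--1126.
\item Lincoln, A., Vassilevska Williams, V. and Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. \textit{Proc. SODA 2018}.
\item Lokshtanov, D., Marx, D. and Saurabh, S. (2018). Known algorithms on graphs of bounded treewidth are probably optimal. \textit{ACM Trans. Algorithms} 14(2), Article 13.
\item Naiman, D. Q. and Priebe, C. E. (2001). Computing scan statistic $p$ values using importance sampling, with applications to genetics and medical image analysis. \textit{J. Comput. Graph. Statist.} 10, 296--328.
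\item Resin, J. (2023). A simple algorithm for exact multinomial tests. \textit{J. Comput. Graph. Statist.} 32, 539--550.
\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \textit{Theoret. Comput. Sci.} 47, 85--93.
\end{list}
\end{document}
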